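# The best double model for uplift modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**
A double model predicts the effect of an action by training one model on the treatment group, another on the control group, and subtracting. Its usual guarantee requires both models to be accurate. We show that neither has to be. For bounded responses, every class of uplift functions that can be learned at all can be learned by a double model, with no assumption on the control response or on the distribution of the predictors. If some estimator has squared error of order $n^{-a}$, $0<a<1$, then a double model attains $n^{-a/(1+a)}$. More generally, we find the optimal rate of double models in terms of the entropies of the uplift and of the control response. It is attained by a new estimator whose two errors cancel. The matching lower bound covers all learning algorithms, allows extensive joint tuning, and applies to targeting as well as to estimation. For Gaussian linear regression we find the best double model, up to a constant factor, for a broad family of coefficient classes.

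**Keywords** Uplift modeling · Double model · T-learner · Minimax rates · Aggregation

## 1 Introduction

The simplest way to predict the effect of a treatment or a campaign is to fit one model to the treated cases, another to the controls, and subtract. This is the *double model*, also called the T-learner. Much of uplift modeling is motivated by the opinion that it is inadequate (Radcliffe and Surry 2011). Rudaś and Jaroszewicz (2018) challenged that opinion by showing that, for linear regression with fixed predictors, it is the best linear unbiased estimator. They left other learners and regularization to future work.

To see the difficulty, suppose that purchase probabilities vary between 30% and 70% in a way too complicated to learn. An e-mail moves them up or down by one percentage point, according to a simple rule. A *dedicated* model, trained on both groups, can search for the rule directly. Each half of a double model sees only one complicated function, and its error will be far larger than the uplift. The approach can succeed only if the two errors cancel. We show that they can be made to cancel, and we find the cost.

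More formally, let the uplift $u$ belong to a class $F$ and the mean control response to a class $G$, with metric entropies $H_F$ and $H_G$. With $n$ records per group, and for any $\epsilon,b\in(0,1]$, we construct a double model satisfying

$$
\mathrm E\|\hat u-u\|^2\lesssim \epsilon^2+\frac{H_F(\epsilon)}n+\frac{H_G(b)}n+b\sqrt{\frac{H_F(\epsilon)}n}. \tag{1}
$$

The first two terms are the usual error of a dedicated model. The last two are the price of separate training. Taking $b=\epsilon$ recovers the classical guarantee, in which both responses are learned. Taking $b=1$ removes all dependence on $G$.

Inequality (1) is our main contribution. We also prove that the resulting rates cannot be improved by any double model. In the worst case, when the uplift has size $\lambda$ and the unexplained control response has size $b$, separate training multiplies the required sample size by a factor of order $(b/\lambda)^2$. Finally, we determine how a double linear regression should be regularized.

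### 1.1 Literature overview

The standard analysis bounds the error of a double model by the sum of the errors of its halves. This is rate optimal when the uplift has no additional structure (Künzel et al. 2019). Dedicated estimators can exploit such structure (Nie and Wager 2021; Kennedy 2023), including a sparse difference of dense coefficient vectors (Cho et al. 2024). Kennedy et al. (2024) find minimax rates over all estimators. Rudaś and Jaroszewicz (2019, 2023) study particular shrinkage and penalized uplift regressions. These works do not optimize over all double models.

The closest method is that of Kern et al. (2024), who make each half of a double model multi-accurate. This controls the correlations of the error with test functions, whereas we need to control its norm. Eaton et al. (2026) and Hopkins et al. (2025) study agreement between models trained independently on the same distribution. That corresponds to zero uplift. Here the distributions differ, and the models must disagree by the right function.

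Several of our tools are borrowed. The training criterion is Q-aggregation (Dai et al. 2012; Lecué and Rigollet 2014), which acts here much like the regularization of Lasry and Lions (1986). Approximation by short sums of test functions comes from weak regularity and multi-accuracy (Frieze and Kannan 1999; Hébert-Johnson et al. 2018). The stability proof uses a distribution-dependent prior, as in Catoni (2007), and averaging over independent blocks, as in Hopkins et al. (2025). The main lower bound adapts random Cayley graphs (Alon and Roichman 1994) and the use of expanders to fool communication protocols (Impagliazzo et al. 1994). The linear lower bound combines hyperrectangles (Donoho et al. 1990) with exchangeable pairs (Stein 1986).

### 1.2 Notation and assumptions

Superscripts $T$ and $C$ refer to the treatment and control groups. Each group contains $n$ independent, identically distributed records $(x_i,y_i)$, and the groups are independent. Because of randomization, the predictors have the same unknown distribution $P$ on $\mathbb R^p$ in both groups. We write $X$ for all predictors and $y^T,y^C$ for the response vectors.

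Except in Sect. 4, we assume $|y_i|\le1$. The conditional mean responses are $m^T$ and $m^C$. We call $m^C$ the *baseline* and $u=m^T-m^C$ the *uplift*. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The Euclidean norm is $|\cdot|$, and a prime denotes transposition. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

Let $N(\epsilon,F,Q)$ be the smallest number of closed $L^2(Q)$ balls of radius $\epsilon$, centered in $F$, that cover $F$. The *entropy* of $F$ is
$$H_F(\epsilon)=\log\Big(2\sup_Q N(\epsilon,F,Q)\Big),$$
where $Q$ ranges over finitely supported distributions. As usual, suprema over classes and choices of covers are assumed measurable.

#### 1.2.1 Double and dedicated models

**Definition 1** A *double model* is an estimator $\hat u=A-B$, where the function $A$ is computed from $(X,y^T)$ and the function $B$ from $(X,y^C)$. The two algorithms are arbitrary and may share a random seed.

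The definition is deliberately broad. It covers all three estimators of Rudaś and Jaroszewicz (2018), since they are linear in the responses. Our lower bounds hold in this generality. Our estimators are double models in the narrowest sense: one algorithm is run twice, each time on the records of one group only.

As a dedicated benchmark we use the target variable transformation. Pair the records of the two groups and keep either $(x^T,2y^T)$ or $(x^C,-2y^C)$ from each pair, with equal probabilities. This gives an ordinary sample with regression function $u$. Standard estimators then have squared error of order $\log|F|/n$ for finite $F$, and $n^{-2/(2+\gamma)}$ when $H_F(\epsilon)=O(\epsilon^{-\gamma})$ (Rakhlin et al. 2017).

## 2 Theoretical analysis of double models

We begin with what no double model can do. Besides squared error we consider the quality of targeting. For an uplift with values $\pm\lambda$, put
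$$\Gamma(\hat u)=\langle u,\operatorname{sign}\hat u\rangle/\lambda .$$
This is the gain over random targeting from treating the cases with positive predicted uplift, as a fraction of the largest possible gain. Ties are broken at random.

**Theorem 1** *Let $k\ge2$ be an integer, let $0<2\lambda\le b\le1/2$, and suppose that $\ell=k\lambda^2/b^2$ is at least $2\log(2k)$. Let $P$ be uniform on $[0,1]$, divided into $k$ equal cells, and let the responses be $\pm1$. Let $G$ consist of the functions that are constant on cells and bounded by $b$ in absolute value.*

*There exist a class $F$ of at most $e^{13\ell}$ functions with values $\pm\lambda$ and a prior on $(m^C,u)\in G\times F$ with the following property. For every $n$, every even $r\ge2$ with $r\log(2nk)\le\ell$, and every list of at most $e^r$ double models $\hat u_i$,*
$$
\mathrm E\max_i\Gamma(\hat u_i)\le\eta,\qquad \mathrm E\min_i\|\hat u_i-u\|^2\ge(1-2\eta)\lambda^2,
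$$
*where*
$$\eta=4\sqrt{\frac{n\lambda^4}{\ell b^2}}+10\sqrt{\frac rk}.$$

All proofs are given in the Appendix.

Suppose that $\lambda\ll b$, so that $r/k\le\lambda^2/b^2$ is small, and that
$$\ell/\lambda^2\ll n\ll \ell b^2/\lambda^4 .$$
A dedicated model is then almost perfect. Every double model targets almost at random and estimates hardly better than the constant zero. This remains true if a long list of hyperparameter settings is tried and the best is chosen with knowledge of the true uplift.

The intuition is that $F$ is a small random subset of all sign patterns. The unknown baseline prevents either half from recognizing this structure. A double model therefore performs as if the signs in all $k$ cells had to be estimated separately.

## 3 The aggregated double model estimator

We now construct an estimator that meets this limit. We need a learner with two properties. Its output should be stable under resampling, and adding a simple function to the response should add nearly the same function to the output. The learner need not be accurate.

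Let $D$ be a finite dictionary of functions with values in $[-2,2]$, closed under negation. It contains candidates for the uplift and, optionally, for the baseline. Let $\nu$ be a positive probability distribution on $D$ with $\nu(h)=\nu(-h)$, and put $\ell(h)=\log(2/\nu(h))$.

A *word* is a finite sequence $w=h_1\cdots h_j$ of elements of $D$, with $j\ge0$. Writing $[\,\cdot\,]$ for truncation to $[-3,3]$, define
$$
f_\emptyset=0,\qquad f_{wh}=[f_w+h],\qquad \pi(w)=\tfrac12e^{-\ell(h_1)-\dots-\ell(h_j)} .
$$
Then $\pi$ is a probability distribution on words. For any distribution $\rho$ on words, let $f_\rho=\sum_w\rho(w)f_w$.

**Definition 2** Fix $\theta>0$. In each group, let $\hat\rho$ minimize
$$
\hat Q(\rho)=\frac1n\sum_{i=1}^n\Big(\sum_w\rho(w)\big(y_i-f_w(x_i)\big)^2+\frac12\big(y_i-f_\rho(x_i)\big)^2\Big)+\theta\,\mathrm{KL}(\rho\|\pi),
$$
where KL is the Kullback–Leibler divergence. The *aggregated double model estimator* is $\hat u=f_{\hat\rho^T}-f_{\hat\rho^C}$.

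If $u\in D$, appending $u$ to every word turns a good solution for the control group into a good solution for the treatment group, at cost $\theta\ell(u)$. Appending $-u$ does the reverse. The criterion is strongly convex in $f_\rho$, so the two optimal fits must differ by approximately $u$. The divergence term makes each fit stable.

**Theorem 2** *Assume $n\theta\ge720$. For every $P$, all response distributions on $[-1,1]$, and all $h,f\in D$,*
$$
\mathrm E\|\hat u-u\|^2\lesssim\|u-h\|^2+\theta\ell(h)+\frac{\ell(f)}n+\frac{\|m^C-f\|^2}{n\theta}.
$$

The approximation error of the baseline is divided by $n\theta$. This factor expresses the cancellation between the two halves.

For infinite classes, the halves cannot simply agree on a finite cover, because $P$ is unknown. Instead, each half builds covers from many small blocks of its own predictors and averages the resulting fits. Randomization ensures that these covers have the same distribution in both groups.

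**Theorem 3** *Let $F$ and $G$ be classes of functions with values in $[-2,2]$ and $[-1,1]$, respectively, and let $\epsilon,b\in(0,1]$. There is a double model that satisfies (1) for every $P$ and all response distributions with $u\in F$ and $m^C\in G$. With no restriction on the baseline, there is a double model satisfying*
$$\mathrm E\|\hat u-u\|^2\lesssim\epsilon^2+\sqrt{H_F(\epsilon)/n}.$$

In the setting of Theorem 1, the bound is $\ell/n+b\sqrt{\ell/n}$, which is much smaller than $\lambda^2$ once $n\gg\ell b^2/\lambda^4$. Moreover, $\Gamma(\hat u)\ge1-2\|\hat u-u\|^2/\lambda^2$. The two theorems therefore locate the same threshold, for estimation and for targeting.

The next result gives the optimal rates. The value $\alpha=\infty$ stands for an unrestricted baseline.

**Theorem 4** *Let $0<\gamma<\alpha\le\infty$ and put*
$$\alpha^*=\frac{\alpha(2+\gamma)}{2+\alpha},$$
*with $\alpha^*=2+\gamma$ when $\alpha=\infty$.*

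1. *If $H_F(\delta)=O(\delta^{-\gamma})$ and $H_G(\delta)=O(\delta^{-\alpha})$, some double model has worst-case mean squared error $O(n^{-2/(2+\alpha^*)})$.*
2. *There are classes satisfying these conditions and a constant $c>0$ such that, for large $n$, every double model has worst-case mean squared error at least $c\,n^{-2/(2+\alpha^*)}$. The same holds for the best, in hindsight, of any $\exp(n^c)$ double models.*

The three approaches compare as follows.

| Approach | Squared error |
|---|---|
| Two models, each tuned for its own response (usual guarantee) | $n^{-2/(2+\alpha)}$ |
| Best double model | $n^{-2/(2+\alpha^*)}$ |
| Dedicated model | $n^{-2/(2+\gamma)}$ |

We have $\gamma<\alpha^*<\alpha$. Also $\alpha^*\le\gamma+2$, so the harm that a complicated baseline can do is bounded. This has a consequence that does not mention entropy.

**Corollary 1** *Let $F$ have values in $[-1,1]$. Consider the worst-case mean squared error over all $P$ and all response distributions on $[-1,1]$ with $u\in F$. If it tends to zero for some estimator, it does so for some double model. If it is $O(n^{-a})$ for some estimator, where $0<a<1$, it is $O(n^{-a/(1+a)})$ for some double model. The exponent $a/(1+a)$ cannot be improved in general.*

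**Example 1** Let the predictors lie in the unit ball of $\mathbb R^p$. Let $u(x)=g(x'v)$, where the unit vector $v$ and the bounded 1-Lipschitz function $g$ are unknown. Then $H_F(\epsilon)\lesssim1/\epsilon+p\log(2/\epsilon)$. For an arbitrary baseline, Theorem 3 gives a double model with squared error of order $n^{-2/5}+\sqrt{p\log n/n}$. Neither response can be learned at any uniform rate.

## 4 Regularized linear regression

The hard classes in Theorem 1 are random. We now show that the same price is paid on familiar classes, and that a simple estimator is optimal there.

In group $g\in\{T,C\}$, let $y=x'\beta^g+\varepsilon$, with independent $x\sim\mathcal N(0,I_p)$ and $\varepsilon\sim\mathcal N(0,1)$. Assume that $|\beta^T|,|\beta^C|\le b\le1$ and that $\beta^U=\beta^T-\beta^C$ belongs to a nonempty set $\Theta$. We require $\Theta$ to be *solid*: it is closed under changing the signs of coordinates and reducing their absolute values. Sparse vectors, group-sparse vectors and weighted $\ell_q$ balls are examples. In this section the halves of a double model are coefficient vectors, and risk means $\mathrm E|\hat\beta^U-\beta^U|^2$.

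**Definition 3** Fix $I\subseteq\{1,\dots,p\}$ and $\lambda>0$. In each group, compute $n^{-1}\sum_ix_iy_i$ and truncate its coordinates to $[-b,b]$. Then apply $z\mapsto\operatorname{sign}(z)(|z|-\lambda)_+$ to the coordinates outside $I$. The difference of the two resulting vectors is the *double thresholding estimator*.

Put
$$
R(I,\lambda)=\frac{|I|}n+\frac{b^2}{n\lambda^2}+\sup_{\tau\in\Theta}\sum_{j\notin I}\min(\tau_j^2,\lambda^2),\qquad R_n=\inf_{I,\lambda}R(I,\lambda).
$$

**Theorem 5** *There is an absolute constant $c>0$ such that, for every solid $\Theta$:*

1. *every double model has worst-case risk at least $\min(R_n,b^2)/96$;*
2. *if $0<R_n\le cb^2/\log(2p)$, some double thresholding estimator has worst-case risk $\lesssim R_n$.*

**Example 2** Let $\Theta$ consist of the vectors with at most $s$ nonzero coordinates, where $1\le s\le p$. Considering $|I|\le p/2$ and $|I|>p/2$ separately gives
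$$R_n\asymp\min\big(p/n,\ b\sqrt{s/n}\big).$$
When $p\le b\sqrt{sn}$ and $p\le n/4$, no separate regularization improves the worst-case risk of double least squares by more than a constant factor. For larger $p$, the optimal threshold has order $(b^2/(sn))^{1/4}$. This is typically far above the threshold $\sqrt{\log p/n}$ used to predict a single response. Thresholding after subtraction, which is a dedicated method, has the usual risk of order $s\log p/n$.

## 5 Conclusions, limitations and future research

For bounded responses, separate training does not change which uplift classes can be learned, but it can change how fast they are learned. Taking $b=\epsilon$ in (1) shows that double models match the dedicated bound when the baseline is no more complex than the uplift. This agrees with the findings of Rudaś and Jaroszewicz (2018). When the uplift is simple and small compared with the unexplained baseline, the common criticism of double models is justified, and Theorems 1 and 3 give its order of magnitude.

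Theorem 4 is sharp over classes with given entropies, but particular classes, such as linear spaces, can be easier. We obtain a class-by-class answer only in Theorem 5. The aggregated estimator is defined by a convex problem over infinitely many words, and we give no efficient algorithm or experiments. Its parameter $\theta$ depends on the complexity of the uplift, and the constants have not been optimized. Finding an efficient learner that satisfies (1), and extending the result to observational data, remain open problems.

## Appendix: Proofs

**Proof (of Theorem 1)** Identify functions that are constant on cells with vectors in $\mathbb R^k$. Let $\psi(z)=b^{-1/2}\cos(\pi z/(2b))$ on $[-b,b]$, extended by zero, and let $\Psi(m)=\prod_j\psi(m_j)$. Then $\int\psi^2=1$ and $\int(d\psi/dz)^2=\pi^2/(4b^2)$, so
$$
\kappa:=\int\psi(z)\psi(z+\lambda)\,dz=1-\frac12\int\big(\psi(z+\lambda)-\psi(z)\big)^2dz\ge1-\frac{\pi^2\lambda^2}{8b^2}\ge e^{-3\lambda^2/b^2}.
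$$
Hence $\kappa^k\ge e^{-3\ell}$.

A distribution $\Pi$ on $\{-1,1\}^k$ defines a prior as follows. Draw $s\sim\Pi$, put $u=\lambda s$, and draw $m^C$ from the density $\kappa^{-k}\Psi(m)\Psi(m+\lambda s)$. Both $m^C$ and $m^T$ then lie in $[-b,b]^k$. Let $\Pi_0$ be the uniform distribution.

*Step 1: the class.* Let $\chi_\Pi(\zeta)=\mathrm E_\Pi e^{i\zeta's}$ and $\delta=e^{-4\ell}$. We claim that some $\Pi$ supported on at most $N=\lfloor e^{13\ell}\rfloor$ points satisfies
$$\sup_{\zeta\in\mathbb R^k}|\chi_\Pi(\zeta)-\chi_{\Pi_0}(\zeta)|\le\delta. \tag{2}$$
Take the empirical distribution of $N$ independent draws from $\Pi_0$. The difference in (2) is $2\pi$-periodic in each coordinate and $2k$-Lipschitz in the maximum norm. It therefore suffices to bound it by $\delta/2$ on a regular grid with $L=\lceil4\pi k/\delta\rceil$ points per axis. By Hoeffding's inequality for the real and imaginary parts, this fails with probability at most $4L^ke^{-N\delta^2/16}$. Since $\ell\ge2$ and $k\le e^\ell$, we have $\log(4L^k)\le e^{3\ell}<N\delta^2/16$, which proves the claim. Fix such a $\Pi$ and let $F=\lambda\operatorname{supp}\Pi$.

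*Step 2: product tests.* From now on, condition on $X$ and on all random seeds. A *product test* is a function
$$t=t_1(y^T)\,t_2(y^C)\prod_{j\in S}s_j,$$
where $t_1,t_2$ take values in $[-1,1]$ and $S\subseteq\{1,\dots,k\}$. Put $U(m)=\Psi(m)\mathrm E(t_1\mid m^T=m)$ and $V(m)=\Psi(m)\mathrm E(t_2\mid m^C=m)$. Both have norm at most one in $L^2(\mathbb R^k)$. By Plancherel's theorem and the identity $s_j=-ie^{i\pi s_j/2}$,
$$
\begin{aligned}
\mathrm E_\Pi t&=\kappa^{-k}\,\mathrm E_{s\sim\Pi}\prod_{j\in S}s_j\int U(m+\lambda s)V(m)\,dm\\
&=\kappa^{-k}(-i)^{|S|}\int\hat U(\zeta)\overline{\hat V(\zeta)}\,\chi_\Pi\big(\lambda\zeta+\tfrac\pi2\mathbf 1_S\big)\,d\zeta,
\end{aligned}
$$
where hats denote unitary Fourier transforms. The same formula holds for $\Pi_0$. Inequality (2) and the Cauchy–Schwarz inequality give
$$|\mathrm E_\Pi t-\mathrm E_{\Pi_0}t|\le\kappa^{-k}\delta\le e^{-\ell}. \tag{3}$$

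*Step 3: double models.* Define the *cost* of a function of $(y^T,y^C,s)$ as the infimum of the sum of absolute coefficients over its representations as a linear combination of product tests. This is a norm on a finite-dimensional space. It is submultiplicative, because a product of product tests is a product test.

Fix $x$. As the responses vary, $A(x)$ and $B(x)$ take at most $2^{n+1}$ values in total. Replace these values by their ranks in the common ordering, written with $n+1$ binary digits $A_l$ and $B_l$. Then
$$
\operatorname{sign}(A(x)-B(x))=\sum_{l=1}^{n+1}\mathbf 1\{\text{the first }l-1\text{ digits agree}\}\,\big((A_l-\tfrac12)-(B_l-\tfrac12)\big).
$$
Assign independent random signs to all binary strings. The indicator is the expected product of the signs of the two prefixes, so its cost is at most one. The whole sum thus has cost at most $n+1\le2n$.

Let $\sigma$ be either the sign function or
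$$\sigma(z)=\frac1{2\lambda}\int_{-\lambda}^{\lambda}\operatorname{sign}(z-v)\,dv,$$
which is $z/\lambda$ truncated to $[-1,1]$. By averaging, $\Gamma_\sigma=\langle s,\sigma(\hat u)\rangle$ has cost at most $2n$. Hence (3) yields
$$\mathrm E_\Pi\Gamma_\sigma^r\le\mathrm E_{\Pi_0}\Gamma_\sigma^r+(2n)^re^{-\ell}\le\mathrm E_{\Pi_0}\Gamma_\sigma^r+k^{-r}. \tag{4}$$

*Step 4: independent signs.* Under $\Pi_0$ the cells are independent. The midpoint $z_j=(m_j^T+m_j^C)/2$ has conditional density $\psi(z-\lambda/2)\psi(z+\lambda/2)/\kappa$ for both values of $s_j$, so it is independent of $s_j$. Let $d_j$ be the conditional mean of $s_j$ given all midpoints and responses. It depends only on cell $j$.

Given $z_j$, the mean of $|d_j|$ is the total variation distance between the two possible laws of the $n_j$ responses in that cell. Each response contributes at most $4\lambda^2/3$ to their KL divergence. Pinsker's inequality gives $\mathrm E|d_j|\le\lambda\sqrt{n_j}$, where $\sum_jn_j=2n$.

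Write $\Gamma_\sigma=k^{-1}\sum_jc_js_j$, where each $c_j\in[-1,1]$ is a function of the responses. Then
$$
|\Gamma_\sigma|\le\lambda\sqrt{\frac{2n}k}+\Big|\frac1k\sum_j\big(|d_j|-\mathrm E|d_j|\big)\Big|+\Big|\frac1k\sum_jc_j(s_j-d_j)\Big|.
$$
The terms of the first sum are independent and centered. So are those of the second, given the midpoints and responses. By Hoeffding's inequality, each of the two absolute values exceeds $v$ with probability at most $2e^{-kv^2/2}$, so its $L^r$ norm is at most $\sqrt{2r/k}$. Together with (4), this gives
$$
\mathrm E_\Pi\max_i\Gamma_\sigma(\hat u_i)\le\Big(\sum_i\mathrm E_\Pi\Gamma_\sigma(\hat u_i)^r\Big)^{1/r}\le e\Big(\lambda\sqrt{\frac{2n}k}+2\sqrt{\frac{2r}k}+\frac1k\Big)\le\eta .
$$
The first choice of $\sigma$ proves the claim about targeting. For the second choice, $(\hat u-u)^2\ge\lambda^2(\sigma(\hat u)-s)^2\ge\lambda^2(1-2s\sigma(\hat u))$ pointwise, which proves the claim about squared error. □

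The next two theorems rest on a lemma about the population version of Definition 2. For a function $m$ with values in $[-1,1]$ and a bounded random function $Z$, put
$$L_m(Z)=\mathrm E\|m-Z\|^2+\tfrac12\|m-\mathrm EZ\|^2 .$$
Let $Q_m(\rho)=L_m(f_w)+\theta\,\mathrm{KL}(\rho\|\pi)$, where $w\sim\rho$. The loss is bounded, convex and continuous in total variation. The divergence is strictly convex and has compact sublevel sets, because the set of words is countable. Thus $Q_m$ has a unique minimizer $\rho_m$, and the same argument applies to $\hat Q$. Write $\phi_m=f_{\rho_m}$ and $Q_m^*=Q_m(\rho_m)$. Note that $\|\phi_m-m\|^2\le Q_m^*$.

**Lemma 1**

1. *For every $\rho$,* $\;Q_m(\rho)=Q_m^*+\frac12\|f_\rho-\phi_m\|^2+\theta\,\mathrm{KL}(\rho\|\rho_m)$.
2. *For every $h\in D$,* $\;\|\phi_{m^T}-\phi_{m^C}-u\|\le3\|u-h\|+2\sqrt{\theta\ell(h)}$.
3. *If $n\theta\ge720$, then in a group with mean response $m$,* $\;\mathrm E\|f_{\hat\rho}-\phi_m\|^2\le2880\,Q_m^*/(n\theta)$.
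4. *For all $f,h\in D$ and $m\in\{m^T,m^C\}$,* $\;Q_m^*\lesssim\|m^C-f\|^2+\|u-h\|^2+\theta\ell(f)+\theta\ell(h)$.

**Proof** *Part 1.* The function $Q_m(\rho)-\frac12\|f_\rho-\phi_m\|^2$ has the form $\sum_w\rho(w)\Lambda(w)+\theta\,\mathrm{KL}(\rho\|\pi)$, with $\Lambda$ bounded. It is convex, and the subtracted term vanishes to second order along segments starting at $\rho_m$. Therefore $\rho_m$ also minimizes this function, so $\rho_m(w)\propto\pi(w)e^{-\Lambda(w)/\theta}$. Substitution gives the identity.

*Part 2.* Write $Z=[Z]+c$. Expanding the squares,
$$
L_m(Z)-L_m([Z])=2\,\mathrm E\langle[Z]-m,c\rangle+\langle\mathrm E([Z])-m,\mathrm Ec\rangle+\mathrm E\|c\|^2+\tfrac12\|\mathrm Ec\|^2 .
$$
Pointwise, $([Z]-m)c\ge2|c|$ and $|\mathrm E([Z])-m|\le4$. The first two terms therefore have a nonnegative sum, and
$$L_m([Z])\le L_m(Z)-\tfrac32\|\mathrm Ec\|^2. \tag{5}$$

Put $e=u-h$ and $d=\phi_{m^T}-\phi_{m^C}-h$. Draw $w\sim\rho_{m^C}$, take $Z=f_w+h$, and let $\rho^+$ be the law of the word $wh$. Then
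$$\mathrm{KL}(\rho^+\|\pi)=\mathrm{KL}(\rho_{m^C}\|\pi)+\ell(h),\qquad f_{\rho^+}-\phi_{m^T}=-d-\mathrm Ec,$$
and $m^T-Z=m^C-f_w+e$. Part 1 and (5) give
$$
\begin{aligned}
Q^*_{m^T}+\tfrac12\|d+\mathrm Ec\|^2&\le Q_{m^T}(\rho^+)\\
&\le Q^*_{m^C}+\theta\ell(h)+3\langle m^C-\phi_{m^C},e\rangle+\tfrac32\|e\|^2-\tfrac32\|\mathrm Ec\|^2 .
\end{aligned}
$$
Since $\frac12\|d+v\|^2+\frac32\|v\|^2\ge\frac38\|d\|^2$ for every $v$, we obtain
$$Q^*_{m^T}+\tfrac38\|d\|^2\le Q^*_{m^C}+\theta\ell(h)+3\langle m^C-\phi_{m^C},e\rangle+\tfrac32\|e\|^2 .$$
Exchanging the groups and replacing $h$ by $-h$ gives
$$Q^*_{m^C}+\tfrac38\|d\|^2\le Q^*_{m^T}+\theta\ell(h)-3\langle m^T-\phi_{m^T},e\rangle+\tfrac32\|e\|^2 .$$
The sum of these inequalities is $\frac34\|d\|^2\le2\theta\ell(h)+3\langle d,e\rangle$. Equivalently, $\|d-2e\|^2\le4\|e\|^2+\frac83\theta\ell(h)$. The function to be bounded is $d-e$, so the triangle inequality completes this part.

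*Part 3.* For words $w,v$, define
$$\xi_{wv}(x,y)=(y-f_w)^2+\tfrac12(y-f_w)(y-f_v)-\tfrac32(y-m)^2 .$$
Expanding around $y-m$ gives $|\xi_{wv}|\le9|m-f_w|+3|m-f_v|\le48$. Hence $\mathrm E\xi_{wv}^2\le90(\Delta_w+\Delta_v)$, where $\Delta_w=\|m-f_w\|^2$.

Let $W_{wv}$ be the expectation of $\xi_{wv}$ minus its sample mean. Up to a term independent of $\rho$, the difference $Q_m(\rho)-\hat Q(\rho)$ equals $\mathrm E_{\rho\otimes\rho}W$. By part 1 and the optimality of $\hat\rho$,
$$\tfrac12\|f_{\hat\rho}-\phi_m\|^2+\theta\,\mathrm{KL}(\hat\rho\|\rho_m)\le\mathrm E_{\hat\rho\otimes\hat\rho}W-\mathrm E_{\rho_m\otimes\rho_m}W .$$
The last term has mean zero. The variational formula $\log\mathrm E_\mu e^g=\sup_\rho\{\mathrm E_\rho g-\mathrm{KL}(\rho\|\mu)\}$ gives
$$\mathrm E_{\hat\rho\otimes\hat\rho}W\le\theta\,\mathrm{KL}(\hat\rho\|\rho_m)+\tfrac\theta2\log\mathrm E_{\rho_m\otimes\rho_m}e^{2W/\theta}.$$

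Put $t=360/(n\theta)\le1/2$. Apply the inequality $e^z\le1+z+z^2$, valid for $|z|\le1$, to each record. This gives $\mathrm Ee^{2W_{wv}/\theta}\le e^{t(\Delta_w+\Delta_v)/\theta}$. Taking expectations in the preceding displays and using Jensen's inequality,
$$
\mathrm E\|f_{\hat\rho}-\phi_m\|^2\le2\theta\log\mathrm E_{\rho_m}e^{t\Delta/\theta}=2\sup_\rho\big\{t\,\mathrm E_\rho\Delta-\theta\,\mathrm{KL}(\rho\|\rho_m)\big\}. \tag{6}
$$
By part 1 again,
$$\mathrm E_\rho\Delta+\tfrac12\|m-f_\rho\|^2\le Q_m(\rho)\le Q_m^*+\|m-f_\rho\|^2+\|m-\phi_m\|^2+\theta\,\mathrm{KL}(\rho\|\rho_m).$$
Since $\|m-f_\rho\|^2\le\mathrm E_\rho\Delta$, it follows that $\mathrm E_\rho\Delta\le4Q_m^*+2\theta\,\mathrm{KL}(\rho\|\rho_m)$. The right side of (6) is therefore at most $8tQ_m^*$.

*Part 4.* Evaluate $Q_{m^C}$ at the point mass on the one-letter word $f$. Evaluate $Q_{m^T}$ at the point mass on the two-letter word $fh$. Truncation can only reduce the distance to $m^T$. □

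**Proof (of Theorem 2)** Write
$$\hat u-u=(f_{\hat\rho^T}-\phi_{m^T})-(f_{\hat\rho^C}-\phi_{m^C})+(\phi_{m^T}-\phi_{m^C}-u).$$
Apply parts 3 and 4 of Lemma 1 to the first two terms and part 2 to the third. □

**Proof (of Theorem 3)** Abbreviate $H_F=H_F(\epsilon)$ and $H_G=H_G(b)$, which we may assume finite. For $n$ below an absolute constant, the zero estimator suffices. Otherwise put $n_0=\lfloor n/2\rfloor$ and
$$\theta=720/n_0+b/\sqrt{nH_F}\le1 .$$
In each group, reserve $n_0$ records for fitting. From the remaining predictors form $J\gtrsim n\theta$ disjoint blocks of size $N=\lceil1/\theta\rceil$.

For a block $S$, let $F_S$ and $G_S$ be minimal covers of $F$ and $G$ in its empirical norm $\|\cdot\|_S$, with radii $\epsilon$ and $b$. Let $\nu$ be the equal mixture of the uniform distributions on $F_S$, $-F_S$, $G_S$ and $-G_S$. Then $\ell\lesssim H_F$ on $F_S$ and $\ell\lesssim H_G$ on $G_S$. Compute the fit of Definition 2 on the reserved records with this dictionary. The output for the group is the average of its $J$ fits.

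We use Theorem 11.2 of Györfi et al. (2002). For a class $\mathcal H$ of functions bounded by $M$ in absolute value, it states that
$$
\Pr\big(\exists h\in\mathcal H:\|h\|-2\|h\|_S>t\big)\le3\,\mathrm E\,\mathcal N_2\big(\tfrac{\sqrt2}{24}t\big)\,e^{-Nt^2/(288M^2)},
$$
where $\mathcal N_2$ is the empirical $L^2$ covering number of $\mathcal H$ on $2N$ independent points. For $\mathcal H=F-u$ and $t\ge17\epsilon$, the bound is at most $3e^{H_F-Nt^2/4608}$. Integrating this tail, and arguing likewise for $G$, gives
$$
\mathrm E\min_{h\in F_S}\|u-h\|^2\lesssim e_F:=\epsilon^2+\theta H_F,\qquad
\mathrm E\min_{f\in G_S}\|m^C-f\|^2\lesssim e_G:=b^2+\theta H_G .
$$

Let $\phi^g_S$ be the population fit in group $g$ for the dictionary of block $S$, and put $\bar\phi^g=\mathrm E_S\phi^g_S$. The law of $S$ is the same in both groups. Part 2 of Lemma 1 and Jensen's inequality therefore give
$$\|\bar\phi^T-\bar\phi^C-u\|^2\lesssim e_F .$$
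By part 4, $\mathrm E_SQ^*_{m^g}\lesssim e_F+e_G$. Since the blocks are independent,
$$\mathrm E\Big\|\frac1J\sum_j\phi^g_{S_j}-\bar\phi^g\Big\|^2\le\frac1J\,\mathrm E\|\phi_S^g-m^g\|^2\lesssim\frac{e_F+e_G}{n\theta}.$$
Part 3, applied conditionally on each block, gives the same bound for the mean squared distance between the group's output and $J^{-1}\sum_j\phi^g_{S_j}$.

The total error is thus $\lesssim e_F+e_G/(n\theta)$. Substituting $\theta$ gives (1). For an unrestricted baseline, take $b=1$ and $G_S=\{0\}$, and use the zero estimator if $H_F>n$. □

**Proof (of Theorem 4)** In this proof, constants may depend on $\alpha$, $\gamma$ and the entropy bounds. Put $\omega=(2+\gamma)/(2+\alpha)\in[0,1)$. Then $\alpha^*+2\omega=2+\gamma$, and $\alpha^*=\alpha\omega$ when $\alpha$ is finite.

For part 1, apply Theorem 3 with $\epsilon=n^{-1/(2+\alpha^*)}$ and $b=\epsilon^\omega$. Every term is $O(\epsilon^2)$.

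For part 2, take the classes $F_j,G_j$ of Theorem 1 with
$$\lambda_j=2^{-j},\qquad b_j=\lambda_j^\omega/2,\qquad k_j=\lceil\lambda_j^{-\alpha^*}\rceil .$$
Here $\ell_j\asymp\lambda_j^{-\gamma}$, so the assumptions hold for all $j$ beyond some $j_0$. Put $F=\{0\}\cup\bigcup_{j\ge j_0}F_j$ and $G=\bigcup_{j\ge j_0}G_j$.

At radius $\delta$, the zero function covers all $F_j$ with $\lambda_j\le\delta$ and all $G_j$ with $b_j\le\delta$. Counting the remaining elements of $F$ gives $H_F(\delta)=O(\delta^{-\gamma})$. If $\alpha<\infty$, there are $O(\log(2/\delta))$ remaining classes $G_j$. Each has a cover of size $(3b_j/\delta)^{k_j}$, where $k_j\asymp b_j^{-\alpha}$. Since $z^{-\alpha}\log(3z)$ is bounded for $z\ge1$, we get $H_G(\delta)=O(\delta^{-\alpha})$.

Given large $n$, take the smallest $j$ with $n\lambda_j^2/k_j\le2^{-10}$. Then $\lambda_j^2\asymp n^{-2/(2+\alpha^*)}$. Let $r$ be the largest even integer not exceeding $\ell_j/\log(2nk_j)$. It grows at least as a positive power of $n$, and $r/k_j\to0$. Eventually $\eta\le1/4$, and Theorem 1 gives error at least $\lambda_j^2/2$. □

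**Proof (of Corollary 1)** Let $n(\delta)$ be the smallest sample size at which the given estimator has worst-case error at most $\delta^2/8$. Fix a finitely supported $P$. Consider a $\delta$-separated set of $M$ elements of $F$, all within distance $2\delta$ of some $h_0\in F$.

Associate with each $h$ the model with responses $\pm1$ and means $m^T=h/2$ and $m^C=-h/2$. At sample size $n(\delta)$, its KL divergence from the model of $h_0$ is at most $3n(\delta)\delta^2$. By Markov's inequality, the element nearest to the estimate is correct with probability at least $1/2$. Fano's inequality gives $\log M\le6n(\delta)\delta^2+2\log2$. A maximal separated set is a cover, so
$$H_F(\delta)\le H_F(2\delta)+6n(\delta)\delta^2+2\log2 .$$

Since $H_F(2)=\log2$, all entropies are finite, and Theorem 3 gives a uniformly consistent double model. If $n(\delta)=O(\delta^{-2/a})$, iteration gives $H_F(\delta)=O(\delta^{-\gamma})$ with $\gamma=2/a-2$. Theorem 4 with $\alpha=\infty$ then gives the exponent $2/(4+\gamma)=a/(1+a)$. Sharpness follows from part 2 of that theorem and the dedicated rate in Sect. 1.2.1. □

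**Proof (of Theorem 5)** *Part 1.* Assume $R_n>0$ and put
$$r=\min(R_n,b^2)/4,\qquad\lambda^2=b^2/(nr),\qquad M=\lfloor b^2/r\rfloor\ge b^2/(2r).$$
If $|I|\le nr$, the supremum in $R(I,\lambda)$ is at least $2r$. By solidity, there is then $t\in\Theta$ that vanishes on $I$ and satisfies $0\le t_j\le\lambda$ and $|t|^2=r$.

Choose such vectors $t_1,\dots,t_M$ successively. At each step, let $I$ consist of the coordinates whose squares in the earlier vectors sum to at least $\lambda^2$. This is allowed, because $|I|\le Mr/\lambda^2\le nr$. The final sums $S_j=\sum_it_{ij}^2$ satisfy
$$S_j\le2\lambda^2,\qquad\sum_jS_j=Mr\le b^2. \tag{7}$$

Draw $\beta^C$ uniformly from the box $\prod_j[-\sqrt{S_j},\sqrt{S_j}]$ and $i$ uniformly from $\{1,\dots,M\}$. Independently in each coordinate, propose a step $\pm t_{ij}$ with a random sign, and accept it if it stays in the box. Call the result $\beta^T$. Given $i$, the pair $(\beta^T,\beta^C)$ is exchangeable. Both vectors have norm at most $b$, and $\tau=\beta^T-\beta^C\in\Theta$. Each step is accepted with probability at least $1/2$, so $r/2\le\mathrm E|\tau|^2\le r$.

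For a coordinate with half-width $c>0$ and step $t$, and a smooth function $g$,
$$
|\mathrm E\,g(\beta_j^T)\tau_j|=\frac t{4c}\Big|\int_{-c}^{c-t}\big(g(z+t)-g(z)\big)dz\Big|\le\frac{t^2}2\,\mathrm E\Big|\frac{dg}{dz}(\beta_j^T)\Big|. \tag{8}
$$

Let $A-B$ have worst-case risk $R<\infty$, and condition on $X$ and the seed. Almost surely, $A-B$ is square integrable when $\beta^T=\beta^C$ is any vertex of the box. By independence, so are $A$ and $B$. The Gaussian likelihood at any point of the box is at most a constant times the sum of the likelihoods at the vertices. Thus $\mathrm E_\beta A$ is continuous on the box and may be differentiated under the integral inside it. The Cauchy–Schwarz inequality gives
$$|\partial_j\mathrm E_\beta A_j|\le|X^T_{\cdot j}|\,(\operatorname{Var}_\beta A_j)^{1/2},$$
where $X^T_{\cdot j}$ is the $j$th column of treatment predictors. Apply (8) with the other coordinates fixed, and average over $i$. Still conditionally,
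$$|\mathrm EA_j\tau_j|\le\frac{S_j}{2M}\,|X^T_{\cdot j}|\,(\mathrm E\operatorname{Var}_\beta A_j)^{1/2}.$$
The analogous bound holds for $B$ by exchangeability.

Let $V_A$ and $V_B$ be the sums of these conditional variances over $j$, averaged also over $X$ and the seed. Conditional independence gives $V_A+V_B\le R$. Using $\mathrm E|X^g_{\cdot j}|^2=n$ and (7),
$$
\mathrm E(A-B)'\tau\le\frac{\sqrt n}{2M}\Big(\sum_jS_j^2\Big)^{1/2}\big(\sqrt{V_A}+\sqrt{V_B}\big)\le\sqrt{\frac{b^2}{2M}}\sqrt{2R}\le\sqrt{2rR}.
$$
Also $\mathrm E(\tau-A+B)'\tau\le\sqrt{rR}$. Adding the two bounds gives $r/2\le(1+\sqrt2)\sqrt{rR}$, so $R\ge r/24$.

*Part 2.* Choose $(I,\lambda)$ with $R(I,\lambda)\le2R_n$. Then $n\lambda^2\ge\log(2p)/(2c)$. If the estimator were applied to the true coefficient vectors, its error would be zero on $I$ and at most $\min(|\beta_j^U|,2\lambda)$ in every other coordinate. Its squared error would therefore be at most $4R(I,\lambda)$.

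It remains to bound the effect of sampling in one group, with coefficients $\beta$. Let $z_j=n^{-1}\sum_ix_{ij}y_i-\beta_j$. This is an average of independent centered variables whose subexponential norms are bounded by an absolute constant. Hence $\mathrm Ez_j^2\lesssim1/n$ and $\mathrm Ez_j^4\lesssim1/n^2$.

Truncation and thresholding are 1-Lipschitz. At most $|I|+4b^2/\lambda^2$ coordinates lie in $I$ or satisfy $|\beta_j|>\lambda/2$, so together they contribute $\lesssim R(I,\lambda)$. If $\lambda\ge b$, the other coordinates contribute nothing. If $\lambda<b$, Bernstein's inequality shows that each contributes at most
$$\mathrm E\,z_j^2\mathbf 1\{|z_j|>\lambda/2\}\lesssim n^{-1}e^{-c_1n\lambda^2},$$
with an absolute constant $c_1>0$. For small enough $c$, their total is $\lesssim1/n\le b^2/(n\lambda^2)$. □
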